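\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]
{\par\noindent\textsc{#1.} }{\hfill$\square$\par\medskip}

\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar{\varepsilon}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\Coop}{\mathsf{Coop}}
\newcommand{\Tol}{\mathsf{Tol}}
\newcommand{\Neg}{\mathsf{Neg}}

\begin{document}

\title{Tight Bounds on Cheating and False Feedback\\ in a Sanctioning Reputation Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sanctioning reputation mechanism deters cheating only if cheated clients complain. In the mechanism of Jurca and Faltings (2007), a returning client complains in order to pass for a committed honest reporter. Their main theorem limits the number of low quality deliveries she must endure by a quantity that diverges as the discount factor $\delta$ tends to 1.

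We give bounds that do not depend on $\delta$. We consider perfect Bayesian equilibria in public strategies, with public randomization and equally patient players. The client is either rational or, with probability $\mu$, committed; her outside option is nonnegative; and the penalty for negative feedback exceeds the price. Above an explicit threshold on $\mu$, no equilibrium involves cheating or false reports. At or below it, the expected discounted numbers of low quality deliveries and of false reports are $O(\mu^{-A})$, for an explicit exponent $A$. For $\delta$ close to 1 the threshold is exact, and the worst case at or below it is $\Theta(\min\{\mu^{-A},1/(1-\delta)\})$. We also show that the original bound, which counts deliveries along every play, fails unless equilibria are restricted, and we strengthen it under such a restriction.
\end{abstract}

\section{Introduction}

In many online markets nobody except the two parties can verify how a transaction went. A provider can save effort at the expense of his client, and what holds him back is the prospect of negative feedback. This discipline depends on the clients. When complaining has a cost, they may keep quiet about bad service, and the reputation mechanism then records false information.

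Jurca and Faltings (2007) address the problem for clients who return to the same provider. Their mechanism first lets the provider admit a failure and refund the price. If he does not, the client rates the service, and a negative rating is costly to both sides. A rational client may still complain, because the provider suspects that some clients always tell the truth, and it pays to be mistaken for one of them.

The value of the mechanism therefore depends on how much bad service an honest reporter has to endure. The main theorem of Jurca and Faltings bounds the number of low quality deliveries she receives. Their bound grows in proportion to the expected length of the relationship. It thus leaves open whether a fixed fraction of the reports can be false in long relationships, even when most clients are honest. In this paper we determine the worst case up to constant factors. We assume that the client is either rational or committed to honesty, that she has a nonnegative outside option, that a negative report costs the provider more than the price, and that both players use public strategies which are optimal after every history.

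Our first result is a threshold. If the prior probability $\mu$ of the committed client exceeds a simple ratio of the price and the penalties, then every equilibrium is efficient and every report is true, however patient the players are. For any positive prior, the designer can meet this condition with a penalty that does not depend on the discount factor.

Our second result covers the remaining priors. The expected number of low quality deliveries over the life of the relationship is at most a constant times $\mu^{-A}$, where $A$ is an explicit function of the payoffs. The same holds for false reports, so their frequency vanishes in long relationships. For sufficiently patient players we construct equilibria showing that neither the threshold nor the exponent can be improved.

It is necessary to count in expectation. In the numerical example of Jurca and Faltings, where their theorem allows three low quality deliveries, we exhibit an equilibrium with infinitely many. Their bound does hold for a restricted class of equilibria, and for that class we strengthen it to a bound that holds along almost every play and is independent of the discount factor.

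Section~\ref{related} reviews related work and Section~\ref{setting} describes the market. Section~\ref{incentives} defines equilibria and establishes their basic properties. Section~\ref{main} contains the main theorem, and Section~\ref{others} considers additional types of clients. Section~\ref{discussion} discusses limitations and open questions, and Section~\ref{conclusions} concludes.

\section{Related Work}
\label{related}

The game theoretic study of reputation starts with Kreps and Wilson (1982) and Milgrom and Roberts (1982). Fudenberg and Levine (1989) show that an observer can only a bounded number of times both doubt that the commitment action will be played and then see it played. Against short-lived opponents this yields a payoff guarantee, and it is the tool behind the bound of Jurca and Faltings (2007). Schmidt (1993) points out the difficulty with a long-lived opponent: he may avoid his best response because he fears a punishment that is never observed. Our counterexample is of this kind.

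With equally patient players, reputation effects can fail. Cripps and Thomas (1997) construct perfect equilibria of common interest games in which the informed player does badly, because with a small probability she reveals herself and punishes an opponent who tries to cooperate. Our lower bound uses the same device. Cripps, Dekel, and Pesendorfer (2005) obtain a positive result for games of strictly conflicting interests.

The closest general result is due to Atakan and Ekmekci (2012). For stage games of perfect information with locally non-conflicting or strictly conflicting interests, they show that a patient informed player secures nearly her best individually rational payoff in every perfect Bayesian equilibrium. They bound her worst loss as a function of her reputation, working from high reputations to low ones, and obtain an average loss of order $1-\delta$ for a fixed prior. Our upper bound follows their idea. The function $R$ of Section~\ref{main} is the counterpart of their maximal resistance, and Section~\ref{others} parallels their treatment of additional types. Their theorem does not cover the present game, in which effort is hidden. Atakan and Ekmekci (2015) allow hidden actions but require monitoring with full support, which also fails here. As far as we know, this literature contains neither an exact threshold for efficiency at all discount factors nor matching bounds on the dependence on the prior.

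In the design of reputation mechanisms, Dellarocas (2005) studies how sanctions induce effort when feedback is honest. Miller, Resnick, and Zeckhauser (2005) elicit honest feedback through payments that compare the reports of different clients. Witkowski (2010) shows that such payments fail in the basic sanctioning setting, and that they support a truthful equilibrium when the \emph{seller} may be a commitment type. These schemes make honesty one equilibrium, whereas our main bounds apply to all of them.

\section{The Setting}
\label{setting}

We use the model of Jurca and Faltings (2007). A client (she) and a provider (he) meet in rounds $t=0,1,\dots$ and share a discount factor $\delta\in(0,1)$. Each round has three stages.
\begin{itemize}
\item The client plays $in$ and pays the price $p$, or plays $out$. In the second case she gets $u-p(1+\rho)$ from an outside supplier, the provider gets 0, and the round ends.
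\item The provider privately chooses low effort $e_0$, which is free and yields low quality $q_0$, or high effort $e_1$, which costs $c>0$ and yields high quality $q_1$ with probability $\alpha\in(0,1)$. He sees the quality, and then delivers ($d$) or rolls the transaction back ($l$). A rollback refunds the price and ends the round.
\item After a delivery the client sees the quality, which is worth $u$ if high and 0 if low. She reports 1 or 0. The report 0 costs her $\eps>0$ and costs the provider $\beps$.
\end{itemize}
The public outcome of a round is $out$, $l$, or a pair $q_i\,j$ of quality and report. The \emph{honest strategy} $s_C^*$ always plays $in$, reports 1 after $q_1$ and reports 0 after $q_0$. The provider \emph{cooperates} if he exerts high effort and delivers exactly when quality is high. We write
\[
v=\alpha(u-p),\quad w=\alpha p-c,\quad a=v-\big(u-p(1+\rho)\big),\quad b=p+\eps,\quad H=\frac1{1-\delta}.
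\]
Here $v$ and $w$ are the payoffs from cooperative trade, and $a$ is what the client forgoes by playing $out$. Throughout the paper we assume
\begin{equation}
w>0,\qquad 0<a\le v,\qquad \beps>p. \label{assume}
\end{equation}
The conditions $w>0$ and $a>0$ say that trade benefits both sides, and $\beps>p$ is also needed for the bound of Jurca and Faltings to be meaningful. We add $a\le v$, which says that the outside option is nonnegative.

\subsection{Example}
\label{example}

Jurca and Faltings illustrate their results with a pizza delivery service, where $p=1$, $u=2$, $\rho=0.2$, $c=0.8$, $\alpha=0.99$, $\eps=0.01$ and $\beps=2.5$. These values give $v=0.99$ and $w=a=0.19$. We use the same example to compare the bounds.

\section{Beliefs and Incentives}
\label{incentives}

With probability $\mu>0$ the client is the \emph{commitment type}, who always plays $s_C^*$. Otherwise she is the \emph{normal type}, with the payoffs described above. Other types are excluded until Section~\ref{others}. Each round opens with a public random signal. Strategies are public: they depend only on past outcomes, on the signals, and on what the player has seen in the current round.

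A history, possibly ending within a round, is \emph{honest} if all the client's moves in it agree with $s_C^*$. At an honest history $h$ the provider assigns probability $1/z(h)$ to the commitment type, where
\[
z(h)=1+\frac{1-\mu}{\mu}\,P(h)
\]
and $P(h)$ is the product of the probabilities with which the normal type makes the client's moves in $h$. At all other histories he is sure that she is normal. An \emph{equilibrium} is a perfect Bayesian equilibrium with these beliefs: the provider and the normal client act optimally at every decision point.

Along an honest play, $z$ never increases and never falls below 1. If an honest move changes it from $z$ to $z'$, then the provider expected that move with probability $z'/z$.

\subsection{Measuring Losses}

We measure payoffs against cooperative trade. If $g_C^t$ and $g_P^t$ are the payoffs in round $t$, the client's \emph{shortfall} and the provider's \emph{excess} are
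\[
x=\E\sum_t\delta^t\,(v-g_C^t),\qquad y=\E\sum_t\delta^t\,(g_P^t-w).
\]
Equivalently, $(x,y)$ is the expected discounted sum of the charges in Table~\ref{charges}. From any point of the game onward, shortfall and excess will mean the expected discounted sums of the charges still to come. The normal client minimizes the first and the provider maximizes the second.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}
Event & $\Delta x$ & $\Delta y$\\ \hline
the client plays $out$ & $a$ & $-w$\\
the provider exerts low effort & $v$ & $-w$\\
the provider delivers low quality & $p$ & $p$\\
the client reports 0 & $\eps$ & $-\beps$\\
the provider rolls back high quality & $u-p$ & $-p$
\end{tabular}
\caption{Charges relative to cooperative trade.}
\label{charges}
\end{table}

Let $N$ be the expected discounted number of low quality deliveries to the commitment type. Let $F$ be the expected discounted number of false reports (outcomes $q_01$ and $q_10$) filed by the normal type. If $\delta$ is the probability that the relationship continues, these are ordinary expected counts over its life, and $(1-\delta)F$ is the frequency of false reports. Both are at most $H$. Our bounds involve the constants
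\begin{equation}
\bar\mu=\frac{p+\eps}{\beps+\eps},\qquad
\lambda=\max\Big\{\frac wa,\frac{\beps}{\eps}\Big\},\qquad
s=\min\Big\{\frac wv,\frac{\beps-p}{p+\eps}\Big\},\qquad
A=\frac{1+\lambda}{s}. \label{constants}
\end{equation}
Per unit of the client's shortfall, $\lambda$ is the most that the provider can lose, and $s$ is the least that he loses when she is honest. By (\ref{assume}), $0<s\le\lambda$.

\subsection{Analysis of Equilibria}

Call the history just after a move $in$ an \emph{effort node}. At such a node, let $G_j$ be the provider's gain from delivering quality $q_j$ instead of rolling back, continuation payoffs included. Delivering $q_j$ is optimal if and only if $G_j\ge0$, and high effort is optimal if and only if
\begin{equation}
\alpha\big(\max\{G_1,0\}-\max\{G_0,0\}\big)\ge c. \label{effort}
\end{equation}
This ties the payoffs of the two players together.

\begin{proposition}
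\label{cone}
Consider equilibrium play, conditional on the client's type, from the start of any round or from any move of the client. Then $-\lambda x\le y\le x$. Against the commitment type, $y\le 0$.
\end{proposition}

\begin{proof}
By (\ref{effort}), high effort requires $G_1>0$. So the last event in Table~\ref{charges} has probability zero. Each of the other four satisfies $-\lambda\Delta x\le\Delta y\le\Delta x$. Against the commitment type, every low quality delivery is followed by a negative report, and the two together contribute $p-\beps<0$ to $y$.
\end{proof}

Once the client is known to be normal, both extremes can be reached.

\begin{proposition}
\label{rays}
There is $\kappa\in(0,a/2]$ such that, for all $\delta$ close enough to 1 and all $x\in[0,\kappa H]$, the game with a client known to be normal has equilibria with values $(x,x)$ and $(x,-\lambda x)$. In the first, the expected discounted number of false reports is $x/p$.
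\end{proposition}

\begin{proof}[Sketch of Proof]
For the first value, the client tolerates low quality during a phase of random length. For the second, she leaves the market or goes through a phase of unfair negative reports. Appendix~\ref{app:rays} gives the full proof.
\end{proof}

We now turn to the earlier bound. Let $\overline{V_P}>w$ be the provider's highest feasible average payoff when the client gets at least her outside option. Theorem~1 of Jurca and Faltings (2007) states that, in any equilibrium, an honest reporter receives low quality at most
\begin{equation}
k_P=\Big\lfloor\frac{\ln\mu}{\ln\bar\pi}\Big\rfloor \text{ times, where }\quad
\bar\pi=\frac{p+D}{\beps+D},\quad D=\delta H\,(\overline{V_P}-w). \label{kP}
\end{equation}
For fixed $\mu<1$ this is of order $H$. Their proof lets the provider count on $w$ per round after a rollback. A normal client can, however, punish a rollback, and then the conclusion can fail.

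\begin{proposition}
\label{counter}
In the example of Section~\ref{example} with $\delta=0.95$ and $\mu=0.2$, where $k_P=3$, there is an equilibrium in which both types report honestly and low quality is almost surely delivered infinitely often.
\end{proposition}

\begin{proof}[Sketch of Proof]
The provider never admits a failure. If he did, the normal client would with positive probability reveal herself and go on to punish him. She is willing to do so because staying honest would also cost her something. Appendix~\ref{app:counter} gives the full proof.
\end{proof}

\section{The Cost of a Reputation for Honest Reporting}
\label{main}

The reason for a bound independent of $\delta$ is the following. The provider loses money whenever he mistreats an honest reporter. He does so only for the sake of rewards or punishments that follow when a normal client reveals herself. By Proposition~\ref{cone}, these are at most proportional to her shortfall after she is revealed. She accepts that shortfall only if it is no larger than what she would lose by staying honest, and staying honest would raise her reputation. The loss at each level of reputation is thus controlled by the losses at higher levels, and the length of the relationship plays no part.

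\begin{theorem}
\label{thm}
Assume (\ref{assume}), and let the client be the commitment type with probability $\mu\in(0,1)$ and the normal type otherwise. Let $\bar\mu$, $s$ and $A$ be given by (\ref{constants}).
\begin{enumerate}
\item[(i)] If $\mu>\bar\mu$, then for every $\delta\in(0,1)$ and in every equilibrium, almost surely the client always enters, the provider always cooperates, and every report is true. In particular $N=F=0$.
\item[(ii)] If $\mu\le\bar\mu$, then for every $\delta\in(0,1)$ and in every equilibrium,
\[
N\le K:=\Big(2+\frac1s\Big)\Big(\frac{\bar\mu}{\mu}\Big)^{A},\qquad F\le\frac{bK}{\min\{p,\eps\}},
\]
and the normal client's average payoff is at least $v-(1-\delta)bK$.
\item[(iii)] There are $\kappa_0>0$ and $\delta_0<1$, depending only on the stage game, such that for all $\delta\ge\delta_0$ and all $\mu\le\bar\mu$ some equilibrium has
\[
\min\{N,F\}\ge\kappa_0\min\Big\{\mu^{-A},\frac1{1-\delta}\Big\}.
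\]
\end{enumerate}
\end{theorem}

\begin{proof}
We prove (i) and (ii) here, and (iii) in Appendix~\ref{app:lower}. Fix an equilibrium. For an honest effort node $h$, on or off the equilibrium path, let $y(h)$ be the provider's excess under his belief. Let $x^*(h)$ be the shortfall of a client who plays $s_C^*$ from $h$ on. For $z\ge1$ define
\[
R(z)=\sup\{x^*(h):\ h\text{ is an honest effort node and }z(h)\le z\},
\]
with $\sup\emptyset=0$. This function is nonnegative, nondecreasing and bounded.

\emph{Step 1: splitting at the first departure.} Fix an honest effort node $h$ and put $z_0=z(h)$. Let $\tau$ be a strategy of the provider that agrees with his equilibrium strategy at all histories that are not honest. Let $\E^\tau$ refer to the play of $\tau$ against $s_C^*$ from $h$, with rounds counted from 0.

Number the client's moves in this play $i=1,2,\dots$. Let $t_i$ be the round of move $i$, and $z_i$ the value of $z$ just after it. Each move has exactly one alternative. Let $(x_i,y_i)$ be the equilibrium values, against the normal type, of taking that alternative, including its own charge. Let $e$ range over the charged events of the play, with round $t_e$ and with value $z_e$ of $z$ just after the event.

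Under the provider's belief, the actual play follows this honest play until the client first departs from it. Given the honest play, the first departure is at move $i$ with probability $(z_{i-1}-z_i)/z_0$, and event $e$ occurs before any departure with probability $z_e/z_0$. His excess from $\tau$ therefore satisfies
\begin{equation}
z_0\,y^\tau(h)=\E^\tau\Big[\sum_e\delta^{t_e}z_e\Delta y_e+\sum_i\delta^{t_i}(z_{i-1}-z_i)\,y_i\Big]. \label{splity}
\end{equation}
Let $x_i^*$ be the shortfall from playing $s_C^*$ from move $i$ on, that move included, against the equilibrium strategy. When $\tau$ is the equilibrium strategy we write $\E$ for $\E^\tau$. Cutting the honest play at the same random move gives
\begin{equation}
z_0\,x^*(h)=\E\Big[\sum_e\delta^{t_e}z_e\Delta x_e+\sum_i\delta^{t_i}(z_{i-1}-z_i)\,x_i^*\Big]. \label{splitx}
\end{equation}

Let $L$ be the set of moves that are reports on low quality. If $z_i<z_{i-1}$, the normal client departs at move $i$ with positive probability, so $x_i\le x_i^*$. The first effort node after the honest move $i$ has $z\le z_i$. Together with Proposition~\ref{cone}, this shows that whenever $z_i<z_{i-1}$,
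\begin{equation}
-\lambda x_i^*\le y_i\le x_i^*,\qquad x_i^*\le R(z_i)+\eps\,\mathbf 1[i\in L]. \label{depart}
\end{equation}
Since $R$ is nonnegative and nondecreasing, every play satisfies
\begin{equation}
\sum_i\delta^{t_i}(z_{i-1}-z_i)R(z_i)\le\int_1^{z_0}R. \label{riemann}
\end{equation}

\emph{Step 2: what the provider can secure.} Let $\tau$ cooperate at all honest histories. Its play against $s_C^*$ has no charged events, and $L$ is empty. The equilibrium strategy is at least as good as $\tau$, so (\ref{splity}), (\ref{depart}) and (\ref{riemann}) give
\begin{equation}
z_0\,y(h)\ge z_0\,y^\tau(h)\ge-\lambda\int_1^{z_0}R. \label{secure}
\end{equation}

\emph{Step 3: what he loses by mistreating an honest client.} Take $r\in(0,s]$ and put $\bar z=1/\bar\mu$. Add $r$ times (\ref{splitx}) to (\ref{splity}) for the equilibrium strategy. By (\ref{depart}), the departure at move $i$ contributes at most $(1+r)(z_{i-1}-z_i)(R(z_i)+\eps\mathbf 1[i\in L])$, before discounting.

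The only charged events are low effort and low quality deliveries with their negative reports. Low effort contributes $z_e(rv-w)\le0$. For $i\in L$, the delivery, the report and the $\eps$ term of the departure contribute together
\[
z_{i-1}(1+r)p+z_i(r\eps-\beps)+(1+r)(z_{i-1}-z_i)\eps=b\big[(1+r)z_{i-1}-\bar z z_i\big].
\]
Hence $z_0\big(y(h)+rx^*(h)\big)\le(1+r)\int_1^{z_0}R+T(h)$, where
\[
T(h)=b\;\E\sum_{i\in L}\delta^{t_i}\big[(1+r)z_{i-1}-\bar z z_i\big].
\]
Subtracting (\ref{secure}) yields
\begin{equation}
r\,z_0\,x^*(h)\le(1+r+\lambda)\int_1^{z_0}R+T(h). \label{key}
\end{equation}

\emph{Step 4: a differential inequality.} Suppose that $\beta\ge0$ and that $T(h)\le\beta(z(h)-1)$ whenever $z(h)\le Z$. Put
\[
I(z)=\int_1^z\big((1+r+\lambda)R+\beta\big),\qquad A_r=\frac{1+\lambda}{r}.
\]
The integrand is nonnegative and nondecreasing, so $I(z)/z$ is nondecreasing. Taking the supremum of $x^*(h)$ in (\ref{key}) then gives $rR(z)\le I(z)/z$ on $[1,Z]$. Thus the Lipschitz function $I$ satisfies $I'\le(1+A_r)I/z+\beta$ almost everywhere on that interval. In other words,
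\begin{equation}
R(z)\le\frac{I(z)}{rz},\qquad \big(z^{-1-A_r}I(z)\big)'\le\beta z^{-1-A_r}\quad\text{a.e.} \label{ode}
\end{equation}

\emph{Step 5: proof of (i).} Given $Z<\bar z$, choose $r\in(0,s]$ with $(1+r)Z\le\bar z$. Since $z_i\ge1$, we have $T(h)\le0$ whenever $z(h)\le Z$. So (\ref{ode}) holds with $\beta=0$. As $I(1)=0$, both $I$ and $R$ vanish on $[1,Z]$. Therefore $R=0$ on $[1,\bar z)$, whatever the prior.

At the start of the game, the shortfall from $s_C^*$ is at most $R(1/\mu)$. So is the shortfall of the normal client, who is free to play $s_C^*$. If $\mu>\bar\mu$, both are zero. Every event in Table~\ref{charges} has $\Delta x>0$, so almost surely none occurs.

\emph{Step 6: proof of (ii).} Take $r=s$. Since $1+s\le1+(\beps-p)/b=\bar z$, each bracket in $T(h)$ is at most $(1+s)(z_{i-1}-z_i)$. So (\ref{ode}) holds for all $z$ with $\beta=(1+s)b$. By Step 5, $I(\bar z)=\beta(\bar z-1)\le\beta\bar z$. Integrating from $\bar z$ gives $z^{-1-A}I(z)\le\beta\bar z^{-A}(1+1/A)$ for $z\ge\bar z$. Hence
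\[
R(1/\mu)\le b\Big(\frac{1+s}{s}+\frac{1+s}{1+\lambda}\Big)\Big(\frac{\bar\mu}{\mu}\Big)^A\le bK.
\]
Both types therefore have shortfall at most $bK$. Each low quality delivery adds $b$ to the shortfall of the commitment type. Each false report comes with a charge of $p$ or $\eps$ to the normal type. The three claims follow.
\end{proof}

Part (i) is not vacuous at any discount factor.\footnote{Let the provider cooperate at honest histories, and let any departure from $s_C^*$ lead to the no-trade equilibrium $\Out$ of Appendix~\ref{app:rays}. The normal client enters, reports 1 on high quality, and chooses her better report on low quality. This is an equilibrium because $G_1=p$ and $G_0\le p-\mu\beps<0$.} Parts (ii) and (iii), with the trivial bound $H$, show that for $\delta\ge\delta_0$ and $\mu\le\bar\mu$ the worst values of $N$ and $F$ are both $\Theta(\min\{\mu^{-A},H\})$. The constants depend on neither $\mu$ nor $\delta$.

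For a fixed prior, the frequency of false reports is therefore $O(1-\delta)$ in all equilibria. The bound that Jurca and Faltings derive from $k_P$ concerns Pareto-optimal equilibria, and it has a positive limit as $\delta\to1$ because $\delta^{k_P}$ stays away from 1. If the prior varies as $\delta\to1$, the worst frequency tends to zero if and only if $\mu/(1-\delta)^{1/A}\to\infty$.

A bound along individual plays can be recovered by excluding the behavior in Proposition~\ref{counter}. For an effort node $h$ and an outcome $o$, let $y(h,o)$ be the provider's excess from the next round on. Call an equilibrium \emph{monotone} if, at every honest effort node,
\[
y(h)\ge0\qquad\text{and}\qquad y(h,l)\ge\max\{0,\,y(h,q_00)\}.
\]
The provider can then count on his cooperative payoff, and admitting a failure leaves him no worse off than being exposed.

\begin{proposition}
\label{pathwise}
In a monotone equilibrium, the total undiscounted number of low quality deliveries to the commitment type is almost surely at most
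\[
\min\big\{k_P,\ (1+2s)(\mu^{-1/s}-1)\big\}.
\]
\end{proposition}

\begin{proof}
Using $y(h)\ge0$ in place of (\ref{secure}) removes $\lambda$ from (\ref{key}) and (\ref{ode}). Take $r=s$ and $\beta=(1+s)b$, and integrate from 1. This gives $R(z)\le\beta(z^{1/s}-1)$, so $b+R(z)\le(1+s)bz^{1/s}$.

Consider a low quality delivery at $h$ whose negative report changes $z$ to $z'=\pi z$. Optimality and monotonicity give
\[
0\le G_0\le p-\pi\beps+(1-\pi)\,\delta y(h,q_01).
\]
In particular $\pi<1$. Since $\delta y(h,q_01)\le D$, we get $\pi\le\bar\pi$, which can happen at most $k_P$ times. This is the argument of Jurca and Faltings.

By (\ref{depart}) we also have $\delta y(h,q_01)\le\eps+R(z')$. Write $\zeta=z^{1/s}$ and $\zeta'=(z')^{1/s}\ge1$. As $\beps-p\ge sb$,
\[
\frac z{z'}\ge1+\frac{\beps-p}{b+R(z')}\ge1+\frac{s}{(1+s)\zeta'}.
\]
Using $\ln(1+q)\ge q/(1+q)$, we obtain
\[
\zeta-\zeta'\ge\frac{\zeta'}s\ln\frac z{z'}\ge\frac{\zeta'}{(1+s)\zeta'+s}\ge\frac1{1+2s}.
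\]
The quantity $z^{1/s}$ starts at $\mu^{-1/s}$, never increases and is at least 1. The second bound follows.
\end{proof}

In the pizza example, $\bar\mu\approx0.402$. For $\delta=0.95$, $0.99$ and $0.999$, formula (\ref{kP}) excludes cheating only when $\mu$ exceeds about $0.63$, $0.86$ and $0.98$. At $\mu=0.45$ it allows 1, 5 and 44 low quality deliveries, while Theorem~\ref{thm} shows that there are none.

Below the threshold the picture is different. The fine $\eps$ is so small that $A\approx1300$, and part (ii) soon says nothing at realistic discount factors. By part (iii), no bound that is uniform in $\delta$ can have a smaller exponent. A designer should therefore aim for case (i), by choosing
\[
\beps>\frac{p+\eps}{\mu}-\eps.
\]
With $20\%$ of committed clients, any penalty above $5.04$ removes all cheating from every equilibrium.

\section{The Presence of Other Client Types}
\label{others}

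Some clients may be malicious, careless or unusually tolerant. Suppose that countably many further types have total prior probability $\phi$ and follow arbitrary public strategies. The commitment type still has probability $\mu$. The provider's beliefs depend only on the public history, and follow Bayes' rule at honest histories. A departure from $s_C^*$ no longer identifies the normal type, but the upper bound degrades only gradually.

\begin{proposition}
\label{robust}
Under (\ref{assume}), every equilibrium of this game satisfies
\[
N\le\Big(1+\frac{2(\beps+c)}{sb}\cdot\frac{\phi}{\mu(1-\delta)}\Big)\mu^{-A}.
\]
\end{proposition}

\begin{proof}
Let $z(h)-1$ be the posterior odds of the normal type against the commitment type, so that $z(h)\le1/\mu$. Let $y(h)$ and $y^\tau(h)$ be conditional on the client being one of these two types. Proposition~\ref{cone}, Step 1 and the estimate of $z_0(y(h)+rx^*(h))$ in Step 3 are unchanged.

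At an honest history, the odds of the further types against the commitment type are at most $\phi/\mu$. The provider's stage payoffs lie in an interval of length $\beps+c$. His optimality therefore gives $z_0y(h)\ge z_0y^\tau(h)-\Phi$, with $\Phi=(\beps+c)H\phi/\mu$. This adds $\Phi\le\Phi z_0$ to the right side of (\ref{key}).

Take $r=s$ and $\beta=(1+s)b$, and add $\Phi z$ to $I(z)$. Then $I(z)/z$ is still nondecreasing, $I(1)=\Phi$, and (\ref{ode}) holds with $\beta+\Phi$ in place of $\beta$. Integrating from 1,
\[
R(z)\le\frac1s\Big(\Phi+\frac{\beta+\Phi}{A}\Big)z^A\le\Big(b+\frac{2\Phi}s\Big)z^A.
\]
Finally, $bN\le R(1/\mu)$.
\end{proof}

The order $\mu^{-A}$ is thus preserved when $\phi=O(\mu(1-\delta))$. For fixed $\mu$ and $\phi$, the limiting frequency of low quality deliveries to an honest reporter is at most proportional to $\phi$.

\section{Discussion and Future Work}
\label{discussion}

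The fine for a negative report has two opposite effects. Lowering $\eps$ lowers the threshold $\bar\mu$, in agreement with the preference of Jurca and Faltings for small fines. It also makes unfair reports a cheap way to threaten the provider, and $A$ tends to infinity as $\eps\to0$. A very small fine is therefore attractive mainly when the prior is known to lie above the threshold.

The upper bounds need optimality after every history, and do not extend to Nash equilibria. To see this, let the public signal mark each round with a small probability $\theta$. Both types play $s_C^*$. The provider always exerts effort, and delivers low quality in marked rounds only. A rollback in a marked round makes the normal client leave for good, and a departure by the client makes the provider cheat for good. For any $\mu<1$, small enough $\theta$ and $\delta$ near 1, these threats deter all deviations, and $N=\theta(1-\alpha)H$.

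Several questions remain. The constants in parts (ii) and (iii) are far apart, and we do not know the exact worst case at moderate discount factors. We have not shown that the bounds in Propositions~\ref{pathwise} and~\ref{robust} are tight. It would also be useful to allow reporting mistakes, since here a single mistake ends the client's reputation. Finally, the exponent $A$ depends only on slopes of the payoff set at the cooperative point, which suggests looking for a similar formula in the games of Atakan and Ekmekci (2012).

\section{Conclusions}
\label{conclusions}

We have bounded the cheating that a client must endure in order to be treated as an honest reporter in the mechanism of Jurca and Faltings. With a normal and a commitment type, and under assumption (\ref{assume}), its expected amount stays bounded however long the relationship is expected to last. It is zero when the prior probability of commitment exceeds $(p+\eps)/(\beps+\eps)$, and at most of order $\mu^{-A}$ otherwise. The same is true of false reports. For patient players, both the threshold and the exponent are the best possible.

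\appendix

\section{Proof of Proposition~\ref{rays}}
\label{app:rays}

All our constructions are verified by the one-shot deviation principle. For the provider, it suffices to check the signs of $G_0$ and $G_1$ and condition (\ref{effort}). Random transitions use the public signal of the next round. The word \emph{belief} refers to the probability of the commitment type.

\emph{Step 1: two basic equilibria.} In $\Out$, the client always plays $out$ and would report 1, and the provider would exert low effort and deliver. This repeats a perfect equilibrium of the stage game, so it is an equilibrium at belief 0. Its value is $(aH,-wH)$.

From now on, any move of the client for which no continuation is specified leads to $\Out$. The belief after such a move will always be 0. These moves are unprofitable provided that the shortfalls she faces by complying, counted from the start of a round, satisfy
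\begin{equation}
x\le aH-\eps/\delta. \label{obey}
\end{equation}
Indeed, leaving costs $aH\ge x$, and a deviating report costs at least $\delta aH\ge\eps+\delta x$. We take $\delta$ large enough that (\ref{obey}) holds for all $x\le aH/2$.

In $\Coop$, the client plays $s_C^*$ and the provider cooperates. Here $G_1=p$ and $G_0=p-\beps<0$. This is an equilibrium at every belief, with value $(0,0)$.

\emph{Step 2: tolerated cheating.} Let $0<g\le w$. In $\Tol(g)$, the client enters and always reports 1, and the provider exerts high effort and delivers either quality. After $q_01$, play switches to $\Coop$ with probability
\[
\theta=\frac{p-g}{\delta(1-\alpha)gH}.
\]
Otherwise, and after $l$ or $q_11$, the phase continues. The only charges are low quality deliveries, so $x=y$ and $y=(1-\alpha)(p-\delta\theta y)+\delta y$. The solution is $x=y=(1-\alpha)gH$. Thus $G_0=p-\delta\theta y=g$ and $G_1=p$, and (\ref{effort}) holds because $\alpha g\le w$.

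\emph{Step 3: unfair reports.} In $\Neg(g)$, the client enters and always reports 0, and the provider cooperates. After $q_10$, play switches to $\Coop$ with probability
\[
\theta=\frac{\beps-g}{\delta\alpha gH}.
\]
Otherwise, and after $l$ or $q_00$, the phase continues. Now $y=-\alpha(\beps+\delta\theta y)+\delta y$, so $y=-\alpha gH$ and $x=\alpha gH\eps/\beps$. Thus $G_1=p-g$ and $G_0=p-\beps<0$, and (\ref{effort}) holds again. Each of $\Tol(g)$ and $\Neg(g)$ is therefore an equilibrium at belief 0 whenever its $\theta$ is at most 1 and its shortfall satisfies (\ref{obey}).

\emph{Step 4: conclusion.} Put $g=\min\{w,a\}/2$ and $\kappa=\min\{(1-\alpha)g,\ \alpha g/\lambda\}$. For $\delta$ near 1, both switching probabilities are below 1. The shortfall of $\Tol(g)$ lies in $[\kappa H,aH/2]$, so a public lottery between $\Tol(g)$ and $\Coop$ gives $(x,x)$. Each charge $p$ in it comes with one false report.

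If $\lambda=w/a$, a lottery between $\Out$ and $\Coop$ gives $(x,-\lambda x)$. Otherwise $\lambda=\beps/\eps>w/a$. The shortfall $\alpha gH/\lambda$ of $\Neg(g)$ then lies in $[\kappa H,aH/2]$, and a lottery between $\Neg(g)$ and $\Coop$ gives $(x,-\lambda x)$. \hfill$\square$

\section{Proof of Proposition~\ref{counter}}
\label{app:counter}

Here $H=20$, $\overline{V_P}=3/11$ and $\bar\pi\approx0.632$, so $k_P=3$. We use the conventions of Appendix~\ref{app:rays}. The value of $\Out$ is $(3.8,-3.8)$. The profile $\Neg(w)$ has $\theta<0.65$, $x<0.016$ and $y=-3.762$, so it is an equilibrium. We describe three phases, starting with the last. The client enters in all of them. Her shortfalls are below $0.21$, so (\ref{obey}) holds.

\emph{Phase 2, at belief $0.4$.} The provider exerts high effort and delivers either quality. The normal client always reports 1. After $l$ or $q_11$ the phase continues. After a low quality delivery, play moves to $\Coop$ whatever the report, so reporting 1 is optimal. We have $G_0=1-0.4\cdot2.5=0$ and $G_1=1$, so the provider's strategy is optimal. The values are $y_2=0$ and $x_2=(1-\alpha)p/(1-\alpha\delta)\approx0.168$.

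\emph{Phase 1, at belief $0.2$.} The provider cooperates. The normal client reports 0 on low quality, and after $l$ or $q_00$ the phase continues. On high quality she reports 0 with probability $5/8$, so the provider expects this report with probability $1/2$. After $q_11$ the belief is $0.4$ and Phase 2 begins. After $q_10$ the players use the lottery between $\Neg(w)$ and $\Out$ whose shortfall is $x_2-\eps/\delta\approx0.158$. She is thus indifferent between the two reports, and her shortfall in Phase 1 is below $x_2$.

The lottery has an excess $y'\in[-3.8,-3.762]$. Delivering high quality therefore yields the excess $m=(-2.5+0.95y')/2\in[-3.055,-3.036]$. The excess of the phase solves $y_1=\alpha m+(1-\alpha)\delta y_1$, so $y_1=0.99m/0.9905<-3.03$. Hence
\[
G_1=1+m-\delta y_1=1+\frac{0.05\,m}{0.9905}>0.84,\qquad G_0=-1.5.
\]
Since $0.99\cdot0.84>0.8$, cooperation is optimal.

\emph{Phase 0, at belief $0.2$.} Both types play $s_C^*$. The provider exerts high effort and delivers either quality. A rollback starts Phase 1, and after $q_00$ or $q_11$ the phase continues. The values are $x_0=0.202$ and $y_0=-0.3$. Thus $G_0=-1.5+0.95(y_0-y_1)>1$ and $G_1=G_0+2.5$, so the provider's strategy is optimal.

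Play that starts in Phase 0 stays there forever. Low quality is delivered with probability $0.01$ in each round, independently, and hence infinitely often with probability 1. \hfill$\square$

\section{Proof of Theorem~\ref{thm}(iii)}
\label{app:lower}

We build equilibria for smaller and smaller priors. At each stage, a small probability that the normal client reveals herself is used to enforce some additional rounds of bad service.

We keep the conventions of Appendix~\ref{app:rays}. The shortfall of an equilibrium is that of the normal type, and its excess is computed under the provider's belief. Write
\[
B=v+b,\qquad \kappa_1=\frac{\kappa}{4B}\le\frac14,\qquad S_n=\sum_{t<n}\delta^t\ge n\Big(1-\frac nH\Big).
\]
Choose $\delta_0\ge1/2$ so that, for $\delta\ge\delta_0$, Proposition~\ref{rays} applies, (\ref{obey}) holds for all $x\le\kappa H$, and $\kappa H\ge2B$. All constants below depend only on the stage game. An equilibrium is \emph{plain} if its first round ignores the public signal and the normal client surely enters in that round.

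\medskip
\emph{Step 1: for every $\mu\le\bar\mu$, some equilibrium has $N,F\ge1-\alpha$.}
In the first round the normal client enters and reports 1 on either quality. After $q_01$ play continues with the value $(\eps/\delta,\eps/\delta)$ from Proposition~\ref{rays}. After $l$, $q_11$ or $q_00$ it continues with $\Coop$. She is indifferent between the reports on low quality, and her shortfall is at most $B$.

For the provider, $G_1=p$ and $G_0=p-\mu\beps+(1-\mu)\eps$, which is nonnegative because $\mu\le\bar\mu$. Let him deliver either quality and choose his effort optimally. Low quality is then delivered in the first round with probability at least $1-\alpha$, and the normal client misreports it.

\medskip
\emph{Step 2: a starting point.} Let $\pi=c/\beps<1$. We claim that for $0\le n\le\kappa_1H$ there is a plain equilibrium $\Sigma_n$ at belief $\pi^n$, with shortfall $BS_n$ and nonnegative excess. The construction follows the pattern of Kreps and Wilson (1982).

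Take $\Sigma_0=\Coop$. In the first round of $\Sigma_n$, the provider exerts low effort and delivers either quality. The normal client reports 1 on high quality. On low quality she reports 0 with probability $(\pi-\pi^n)/(1-\pi^n)$, so that this report has total probability $\pi$. After $q_00$ play continues with $\Sigma_{n-1}$, and after $l$ or $q_11$ with $\Coop$. After $q_01$ it continues with the value $(x',x')$, where $x'=\eps/\delta+BS_{n-1}\le2Bn\le\kappa H$.

She is indifferent between the reports on low quality, and her shortfall is $B+\delta BS_{n-1}=BS_n$. For the provider, $G_1=p$ and $G_0\ge p-\pi\beps=p-c>0$. So delivery is optimal, and by (\ref{effort}) so is low effort. His excess is $G_0-w>0$.

\medskip
\emph{Step 3: adding rounds of bad service.} Consider two stage strategies of the provider. Under \emph{idling}, he exerts low effort and rolls back either quality. Under \emph{concealing}, he exerts high effort and delivers either quality. Against $s_C^*$, their expected charges per round are
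\[
(\xi,-\psi)=(v,-w)\qquad\text{and}\qquad(\xi,-\psi)=(1-\alpha)\,(b,\ p-\beps),
\]
respectively. The smaller of the two ratios $\psi/\xi$ is $s$.

Fix one of the two strategies. Let $\sigma$ be a plain equilibrium at belief $1/z$ with shortfall $x\ge a$. Suppose that $n\ge1$ and $\eta\in(0,1)$ satisfy
\begin{equation}
x+n\xi\le\frac{\kappa H}2,\qquad \eta(1+\lambda)(x-a)\ge n\Big(\psi+\frac xH\Big)+2\beps. \label{amplify}
\end{equation}
We claim that there is a plain equilibrium at belief $(1-\eta)/z$ in which the provider uses the chosen strategy for the first $n$ rounds, the shortfall is $\xi S_n+\delta^nx$, and $F\ge\eta\delta^n(x-a)/p$.

We first define two equilibria $\sigma^+$ and $\sigma^-$ at belief $(1-\eta)/z$. In both, the normal client initially plays $out$ with probability $\eta/\big(1-(1-\eta)/z\big)\in[\eta,1]$, so that $out$ has total probability $\eta$. After $in$ the belief is $1/z$, and play follows $\sigma$ from its first effort node. After $out$, play continues with the value $(x',x')$ in $\sigma^+$ and $(x',-\lambda x')$ in $\sigma^-$, where $x'=(x-a)/\delta\le\kappa H$. Either move gives her the shortfall $x$, so both profiles are equilibria. Their excesses satisfy
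\[
y^+-y^-=\eta(1+\lambda)(x-a),\qquad y^+\le x,
\]
where the inequality follows from Proposition~\ref{cone}.

Now let both types play $s_C^*$ for $n$ rounds against the chosen strategy, and let $\sigma^+$ follow. Any honest outcome that this strategy cannot produce leads at once to $\sigma^-$. The belief is constant during these rounds. The client's shortfall is at most $x+n\xi$, so (\ref{obey}) holds. With $k<n$ of these rounds left, the provider's excess is
\[
-\psi S_k+\delta^ky^+\ \ge\ y^+-n\Big(\psi+\frac xH\Big)\ \ge\ y^-+2\beps,
\]
where we used $y^+\le x$, $1-\delta^k\le k/H$ and (\ref{amplify}). Since $\delta\ge1/2$, triggering $\sigma^-$ costs him at least $\beps$.

Under idling this gives $G_0<G_1\le p-\beps<0$, so rollback and low effort are optimal. Under concealing it gives $G_0\ge p$ and $G_1=G_0+\beps$. Delivery is then optimal, and so is high effort because $\alpha\beps>c$. Finally, the normal client plays $out$ in round $n$ with probability at least $\eta$. By Proposition~\ref{rays}, $F\ge\eta\delta^{n+1}x'/p$. This proves the claim.

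\medskip
\emph{Step 4: iteration.} From now on $\xi$ refers to a strategy with $\psi=s\xi$; note that $\xi\le B$. For integers $j$ with $4a/\xi\le j^2\le\kappa_1H$, define
\[
\eta_j=\frac{(2j+1)(s\xi+Bj^2/H)+2\beps}{(1+\lambda)\,\xi j^2\,(1-\omega_j)},\qquad
\omega_j=\frac{j^2}H+\frac a{\xi j^2}\le\frac12.
\]
Since $1/(1-\omega_j)\le1+2\omega_j$, there are constants $C_1$ and $C_2$ with
\begin{equation}
\eta_j\le\frac2{Aj}+C_1\Big(\frac1{j^2}+\frac jH\Big)\le\frac{C_2}j. \label{eta}
\end{equation}
Fix an integer $j_0\ge\max\{2,\ 2C_2,\ \sqrt{4a/\xi}\}$. For $j_0\le j\le\sqrt{\kappa_1H}$ we construct plain equilibria $\sigma_j$, at beliefs $1/z_j$, whose shortfalls satisfy
\begin{equation}
\xi S_{j^2}\le x_j\le Bj^2,\qquad\text{and hence}\qquad x_j-a\ge\xi j^2(1-\omega_j). \label{invariant}
\end{equation}

Start with $\sigma_{j_0}=\Sigma_{j_0^2}$, so that $z_{j_0}=\pi^{-j_0^2}$ is a constant. If $(j+1)^2\le\kappa_1H$, apply Step 3 to $\sigma_j$ with $n=2j+1$ and $\eta=\eta_j\le1/2$. The first condition in (\ref{amplify}) holds because $x_j+n\xi\le B(j+1)^2\le\kappa H/4$. The second follows from (\ref{invariant}) and the definition of $\eta_j$. The new shortfall $\xi S_{2j+1}+\delta^{2j+1}x_j$ satisfies (\ref{invariant}) for $j+1$, and $z_{j+1}=z_j/(1-\eta_j)$.

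Let $j_0\le J\le\sqrt{\kappa_1H}$. We have $-\ln(1-\eta_j)\le\eta_j+\eta_j^2$, $\sum_{j=j_0}^{J-1}1/j\le\ln J$ and $\sum_{j<J}j/H\le1$. So (\ref{eta}) yields a constant $C_3$ with
\[
z_J\le C_3J^{2/A}.
\]

\medskip
\emph{Step 5: reaching the given prior.} Put $\kappa_2=\xi/(8(\beps+B))<1$. Fix an integer $j_1\ge j_0$ with $\kappa_2j_1^2\ge1$ and $\xi j_1^2\ge16\beps$. Given $\mu\le\bar\mu$ and $\delta\ge\delta_0$, let
\[
M=\min\{(2C_3\mu)^{-A},\ \kappa_1H\},\qquad J=\lfloor\sqrt M\rfloor.
\]
It suffices to find an equilibrium in which $N$ and $F$ are at least a constant times $M$. If $J<j_1$, then $M<j_1^2$ and Step 1 provides one.

If $J\ge j_1$, then $z_J\le1/(2\mu)$. Apply Step 3 to $\sigma_J$, this time with concealing, with $n=\lfloor\kappa_2J^2\rfloor$ and with $\eta=1-\mu z_J\ge1/2$. The first condition in (\ref{amplify}) holds because its left side is at most $2BJ^2\le\kappa H/2$. In the second condition, the left side is at least $\xi J^2/4$ by (\ref{invariant}), and the right side is at most $n(\beps+B)+2\beps\le\xi J^2/4$.

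The resulting equilibrium has prior $(1-\eta)/z_J=\mu$. Since $n\le H/4$, we have $\delta^n\ge1/2$, and therefore
\[
N\ge(1-\alpha)S_n\ge\frac{(1-\alpha)\kappa_2J^2}4,\qquad
F\ge\frac{\eta\delta^n(x_J-a)}p\ge\frac{\xi J^2}{8p}.
\]
As $J^2\ge M/4$, the proof is complete. \hfill$\square$

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=2pt}
\item Atakan, A.~E., \& Ekmekci, M. (2012). Reputation in long-run relationships. \emph{Review of Economic Studies}, 79(2), 451--480.
\item Atakan, A.~E., \& Ekmekci, M. (2015). Reputation in the long-run with imperfect monitoring. \emph{Journal of Economic Theory}, 157, 553--605.
\item Cripps, M.~W., Dekel, E., \& Pesendorfer, W. (2005). Reputation with equal discounting in repeated games with strictly conflicting interests. \emph{Journal of Economic Theory}, 121, 259--272.
\item Cripps, M.~W., \& Thomas, J.~P. (1997). Reputation and perfection in repeated common interest games. \emph{Games and Economic Behavior}, 18, 141--158.
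\item Dellarocas, C. (2005). Reputation mechanism design in online trading environments with pure moral hazard. \emph{Information Systems Research}, 16(2), 209--230.
\item Fudenberg, D., \& Levine, D.~K. (1989). Reputation and equilibrium selection in games with a patient player. \emph{Econometrica}, 57, 759--778.
\item Jurca, R., \& Faltings, B. (2007). Obtaining reliable feedback for sanctioning reputation mechanisms. \emph{Journal of Artificial Intelligence Research}, 29, 391--419. arXiv:1111.0043.
\item Kreps, D.~M., \& Wilson, R. (1982). Reputation and imperfect information. \emph{Journal of Economic Theory}, 27, 253--279.
\item Milgrom, P., \& Roberts, J. (1982). Predation, reputation, and entry deterrence. \emph{Journal of Economic Theory}, 27, 280--312.
\item Miller, N., Resnick, P., \& Zeckhauser, R. (2005). Eliciting informative feedback: The peer-prediction method. \emph{Management Science}, 51(9), 1359--1373.
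\item Schmidt, K.~M. (1993). Reputation and equilibrium characterization in repeated games with conflicting interests. \emph{Econometrica}, 61, 325--351.
\item Witkowski, J. (2010). Truthful feedback for sanctioning reputation mechanisms. In \emph{Proceedings of the 26th Conference on Uncertainty in Artificial Intelligence}. arXiv:1203.3527.
\end{list}

\end{document}
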